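# The Density and Number of Local Minima in Multiple Response Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—With one real response and no noise, the strict local minima of sparse Bayesian learning are basic solutions, and are therefore among the local minima of the Jeffreys and FOCUSS penalties. We determine how much of this survives in the multiple response extension, M-SBL. With $N$ measurements and $L\le N$ real responses, a strict local minimum retains at most $K=NL-L(L-1)/2$ rows, and we construct problems whose unique global minimum retains exactly $K$. For $N\ge 2L+2$ and $M\ge 4NL$, we construct noiseless problems with $M$ basis vectors and a unique sparsest solution that have at least $(M/4NL)^{K-3L(L+1)/2}$ spurious strict local minima. No problem has more than $e^N(4M)^K$ strict local minima. By comparison, local minima of M-Jeffreys retain at most $2N$ rows, and for fixed $N$ only $O(M^{2N})$ of them can be strict, whatever the value of $L$. For every $L\ge2$, M-SBL can have more strict local minima than M-Jeffreys on the same data.**

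***Index Terms*—Automatic relevance determination, local minima, lower bounds, multiple response models, sparse Bayesian learning.**

## I. Introduction

Consider $L$ response vectors that are explained by a single dictionary through the model

$$T=\Phi W+\mathcal E. \tag{1}$$

Here $T\in\mathbb R^{N\times L}$ holds the responses, $\Phi\in\mathbb R^{N\times M}$ has nonzero columns $\phi_i$, and $\mathcal E$ is noise. We seek weights $W$ for which $d(W)$, the number of nonzero rows, is small.

Wipf and Rao [15] introduced M-SBL for this task. They proved that, without noise, it has a single stable fixed point when the active rows of the sparsest solution are orthogonal and number fewer than $\operatorname{spark}(\Phi)-1$. (The spark is the size of the smallest linearly dependent set of columns.) They also put forward three broader expectations: that M-SBL prunes an overparameterized model, that added responses help it avoid local minima, and that it has fewer local minima than the maximum a posteriori (MAP) methods M-Jeffreys and M-FOCUSS [15, Secs. V-A, V-B, VI]. This paper asks how far these expectations can be turned into guarantees.

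### A. Problem Statement

Let $S\triangleq TT^T/L$, $\Gamma\triangleq\operatorname{diag}(\gamma)$, and $\Sigma\triangleq\sigma^2I+\Phi\Gamma\Phi^T$, with $\sigma^2\ge0$ fixed. M-SBL minimizes

$$\mathcal L(\gamma)=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S) \tag{2}$$

over $\gamma\ge0$ and returns $\mathcal M=\Gamma\Phi^T\Sigma^{-1}T$. When $\sigma^2=0$, the domain is restricted to nonsingular $\Sigma$, and singular limits are not counted as local minima. Only $S$ enters (2), so we assume $L\le N$. Rescaling a column of $\Phi$ merely rescales its hyperparameter, so we do not normalize columns.

The gradient is

$$\partial_i\mathcal L=\phi_i^T(\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1})\phi_i. \tag{3}$$

At a local minimum, the $i$th row of $\mathcal M$ therefore has squared norm $L\gamma_i^2\phi_i^T\Sigma^{-1}\phi_i$. In particular, $d(\mathcal M)=\|\gamma\|_0$.

Call a local minimum *nondegenerate* if the Hessian in its nonzero coordinates is positive definite and the partial derivatives in all other coordinates are positive. Such a minimum is strict. By the implicit function theorem, it persists with the same support under $C^2$-small changes in the cost. It is also a stable fixed point of the EM update of [15], because that update, $\gamma_i\leftarrow\gamma_i-\gamma_i^2\partial_i\mathcal L$, is continuous and never increases the cost.

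The MAP methods [5], [15] minimize

$$\tfrac12\|T-\Phi W\|_{\mathcal F}^2+\lambda\sum_{i:\,w_{i\cdot}\ne0}\varphi_p(\|w_{i\cdot}\|_2). \tag{4}$$

M-FOCUSS uses $\varphi_p(\rho)=\rho^p/p$ with $0<p<1$, and M-Jeffreys uses $\varphi_0(\rho)=\log\rho$. By $\lambda=0$ we mean that the sum is minimized subject to $T=\Phi W$. We define local minima and stationary points of (4) by comparing $W$ only with matrices that have the same row support. This handles the singularity of the logarithm, and for M-FOCUSS it includes every local minimum in the ordinary sense.

We ask how many rows a local minimum can retain, and how many local minima there can be.

### B. Summary

Section II reviews earlier bounds. Section III shows that the largest number of rows at a strict local minimum of (2) is exactly

$$K\triangleq NL-\frac{L(L-1)}2, \tag{5}$$

and that a unique global minimum can attain it. Section IV shows that, for fixed $N\ge2L+2$, the largest number of strict local minima lies between constant multiples of $M^{K-3L(L+1)/2}$ and $M^K$. Section V gives bounds for the MAP methods that do not involve $L$. It follows that the expected ordering of M-SBL and M-Jeffreys holds for all noiseless problems only when $L=1$.

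## II. Existing Results on Local Minima

For $L=1$, every local minimum of (2) is achieved with at most $N$ nonzero hyperparameters [13]. Without noise, these correspond to basic solutions of $T=\Phi W$, meaning solutions whose active columns are linearly independent. All basic solutions are local minima of the concave MAP penalties [10], whereas SBL can eliminate some of them [14]. Counts of this type have since been extended to Kronecker-structured models [6].

For $L>1$, the concavity argument of [13] yields a bound of $NL$ nonzero hyperparameters [12], [17]. Our upper bound (5) is a small refinement of that argument, and the main work lies in attaining it. Supports of order $N^2$ are known to be recoverable from sufficiently many responses with orthogonal or independent sources [1], [7]. In that setting $T$ has rank $N$, so these results do not address $1<L<N$. Convergence of M-SBL to incorrect supports is studied experimentally in [16]. We know of no earlier lower bound on the number of M-SBL minima whose exponent grows with $L$.

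Two ingredients of Section III come from elsewhere. For a uniform linear array, SBL amounts to Toeplitz covariance estimation (see, e.g., [9]). Also, (5) is the dimension of the space of quadratic forms on an $(L-1)$-dimensional variety of minimal degree in $\mathbb P^{N-1}$ [2]. This suggested placing the basis vectors on one such variety, a cone over the trigonometric moment curve.

## III. Row Sparsity of M-SBL

*Theorem 1:* Let $1\le L\le N$ and $\sigma^2\ge0$.

a) For all $\Phi$ and $T$, every strict local minimum of (2) has $d(\mathcal M)\le K$.

b) There is a nonempty open set of pairs $(\Phi,T)$, with $M=K$ and every $N$ columns of $\Phi$ independent, for which (2) has a unique global minimizer. This minimizer is nondegenerate and has $d(\mathcal M)=K$.

In part b), any $N$ columns would represent $T$ exactly, yet evidence maximization prunes none of the $K$.

### A. Upper Bound

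*Proof of Theorem 1a):* At a local minimum, put $U=\Sigma^{-1}T$, and let $\mathcal A$ be the span of the matrices $\phi_i\phi_i^T$ with $\gamma_i>0$. Suppose $\Delta\in\mathcal A$ satisfies $\Delta U=0$. For small $|t|$, the covariance $\Sigma+t\Delta$ is feasible and maps $U$ to $T$, so the trace term of (2) does not depend on $t$. The term $\log|\Sigma+t\Delta|$ is strictly concave unless $\Delta=0$. Hence $\Delta=0$.

The symmetric matrices that annihilate $U$ form a space of dimension at least $\binom{N-L+1}2$. Therefore

$$\dim\mathcal A\le\binom{N+1}2-\binom{N-L+1}2=K.$$

At a strict minimum the active matrices $\phi_i\phi_i^T$ are linearly independent, since a dependence would give a segment of constant cost. ■

### B. Two Responses

For $n\ge2$, define the steering vector

$$a(\theta)=\big(e^{\mathrm j(k-(n+1)/2)\theta}\big)_{k=1}^n .$$

It lies in the real subspace $\{v\in\mathbb C^n:v_{n+1-k}=\bar v_k\}$. A fixed unitary matrix maps this subspace onto $\mathbb R^n$, and we identify the two. Under this identification, Hermitian Toeplitz matrices become real symmetric matrices, and $\Pi\triangleq e_1e_1^H+e_ne_n^H$ becomes a real projector of rank two.

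For distinct angles in $[0,2\pi)$, the Vandermonde determinant shows that any $n$ steering vectors are independent. It also shows that any $2n-1$ of their outer products form a basis of the Hermitian Toeplitz matrices. The average of the outer products over $n$ or more equally spaced angles is $I$.

Let $R$ be positive definite and Toeplitz. The Levinson–Durbin recursion [11] gives prediction error variances $\rho_1,\dots,\rho_n$ and complex reflection coefficients $|\kappa_k|<1$ such that

$$\rho_{k+1}=\rho_k(1-|\kappa_k|^2),\qquad |R|=\prod_k\rho_k,\qquad (R^{-1})_{11}=(R^{-1})_{nn}=1/\rho_n .$$

The numbers $(\rho_n,\kappa_1,\dots,\kappa_{n-1})$ are real analytic coordinates for $R$. Consequently,

$$
\begin{aligned}
f(R)&\triangleq\log|R|+\tfrac n2\operatorname{tr}(R^{-1}\Pi)\\
&=n\Big(\log\rho_n+\frac1{\rho_n}\Big)-\sum_{k=1}^{n-1}k\log(1-|\kappa_k|^2).
\end{aligned}\tag{6}
$$

The unique minimizer is $R=I$, where $f=n$ and the Hessian is positive definite.

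Taking $n=N$, $S=(N/2)\Pi$, and $2N-1$ equally spaced angles gives a noiseless problem with $L=2$ whose unique minimizer keeps all $2N-1$ columns. The same cost arises from the single *complex* response $\sqrt N e_1$. Thus the bound of $N$ rows from [13] does not carry over to the complex model of [15, Sec. III-D], even with one response.

### C. A Perturbation Lemma

Both of our general constructions begin with a cost that is constant in many directions, and then perturb the dictionary.

*Lemma 1:* Let $\mathcal Y$ be a closed ball, and let $F(x,y,\epsilon)$ be real analytic near $\{x^*\}\times\mathcal Y\times\{0\}$. Suppose $F(x,y,0)=F_0(x)$, where $F_0$ has zero gradient and positive definite Hessian at $x^*$. Then there is a ball $\mathcal X$ about $x^*$ such that, for small $\epsilon$ and all $y\in\mathcal Y$, the function $F(\cdot,y,\epsilon)$ is strongly convex on $\mathcal X$ with an interior minimizer $x(y,\epsilon)$. As $\epsilon\to0$, this minimizer tends to $x^*$, and

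$$\frac{F(x(y,\epsilon),y,\epsilon)-F_0(x^*)}{\epsilon}\longrightarrow G(y)\triangleq\partial_\epsilon F(x^*,y,0) \tag{7}$$

uniformly on $\mathcal Y$, together with its first two derivatives in $y$.

*Proof:* Strong convexity follows from continuity and compactness. The implicit function theorem gives an analytic $x(y,\epsilon)$ with $x(y,0)=x^*$. The numerator in (7) is analytic and vanishes at $\epsilon=0$, so the quotient extends analytically to $\epsilon=0$. Its value there is $G(y)$ because $\nabla F_0(x^*)=0$. ■

The gradient of the numerator in (7) is $\nabla_yF$, and its Hessian is the Schur complement of $\nabla_x^2F$ in the full Hessian. Hence, for small $\epsilon>0$, each nondegenerate minimum of $G$ inside $\mathcal Y$ yields a nondegenerate minimum of $F$. This remains true when $y$ is subject to sign constraints.

### D. Any Number of Responses

*Proof of Theorem 1b):* Assume first that $L\ge2$ and $\sigma^2=0$. Put $n=N-L+2$.

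*1) The dictionary.* Take $K$ equally spaced angles $\theta_i$, and let $\phi_i=(c_i,a(\theta_i))$ with $c_i\in\mathbb R^{L-2}$. The matrices $\phi_i\phi_i^T$ lie in the space $\mathcal V$ of symmetric matrices whose trailing $n\times n$ block is Toeplitz. Its dimension is

$$(2n-1)+n(L-2)+\binom{L-1}2=K.$$

The following choice of the $c_i$ makes these matrices a basis of $\mathcal V$.

- Set $c_i=0$ for $2n-1$ indices. This spans the Toeplitz block.
- For each $h\le L-2$, set $c_i=t_ie_h$ for $n+1$ further indices. For generic $t_i$, the vectors $t_i(t_i,a(\theta_i))$ span $\mathbb R^{n+1}$. This supplies the $(h,h)$ entry and the $h$th row of the off-diagonal block.
- For each $h<h'$, set $c_i=e_h+e_{h'}$ for one further index.

The basis property therefore holds for generic $c_i$. Any $N$ of the steering vectors span $\mathbb R^n$, so generic $c_i$ also make every $N$ columns independent. Fix such a choice.

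For a positive definite $\Sigma$, write

$$R=\Sigma_{22},\qquad B=\Sigma_{12}R^{-1},\qquad A=\Sigma_{11}-BRB^T.$$

At $\gamma=\mathbf 1/K$ we have $R=I$. Using the values of $A$ and $B$ at that point, replace each $c_i$ by $A^{-1/2}(c_i-Ba(\theta_i))$. This invertible linear map preserves both independence properties, and it makes $\Sigma=I$ at $\gamma=\mathbf 1/K$.

*2) A family of minimizers.* Let $S=I_{L-2}\oplus(n/2)\Pi$, which has rank $L$. Block inversion gives

$$\mathcal L=f(R)+\log|A|+\operatorname{tr}\!\big[A^{-1}\big(I+\tfrac n2B\Pi B^T\big)\big]. \tag{8}$$

Since $\gamma\mapsto\Sigma$ is a linear bijection from $\mathbb R^K$ to $\mathcal V$, we may use $x=(R,A,B\Pi)$ and $y=B(I-\Pi)$ as coordinates. The cost (8) does not depend on $y$. By (6), its unique minimum in $x$ is at $x^*=(I,I,0)$, with value $N$ and positive definite Hessian.

With $f$ given by its defining expression, (8) holds for all positive definite $\Sigma$. When $x=x^*$, the sum of its last two terms is at its unconstrained minimum. The gradient of the cost with respect to $\Sigma$ is therefore

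$$Z=0\oplus(I-\tfrac n2\Pi)$$

for every $y$. A direct calculation gives $\|Z\phi_i\|^2=n(n-2)/2$.

*3) Compactness.* No $N-1$ columns span a space containing the range of $S$. Otherwise we could complete them to a basis and send the weight of the added column to zero, which would drive the cost below $N$.

By the Cauchy–Binet formula,

$$\operatorname{adj}(\Phi\Gamma\Phi^T)=\sum_{|J|=N-1}\Big(\prod_{i\in J}\gamma_i\Big)\nu_J\nu_J^T,$$

where $\nu_J\ne0$ is the cofactor vector normal to the columns in $J$. We have just shown that $\nu_J^TS\nu_J>0$ for all $J$. Hence

$$\operatorname{tr}(\Sigma^{-1}S)\ge c\operatorname{tr}(\Sigma^{-1}) \tag{9}$$

for a constant $c>0$ that works uniformly near $(\Phi,S)$.

The bound extends to $\sigma^2>0$ with a smaller $c$. Indeed, the noiseless covariance $\Sigma'=\Phi(\Gamma+\sigma^2I/\lambda_{\min}(\Phi\Phi^T))\Phi^T$ satisfies $\Sigma\preceq\Sigma'\preceq\operatorname{cond}(\Phi\Phi^T)\Sigma$.

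By (2) and (9), global minimizers exist for all nearby problems with $\sigma^2\le1$. At these minimizers, $\gamma$ and $\Sigma^{-1}$ are uniformly bounded.

*4) Selecting one minimizer.* If $L=2$ or $L=N$, there is no variable $y$, and $\mathbf 1/K$ is already the unique minimizer. Otherwise, replace $\phi_i$ by $\phi_i+\epsilon\|c_i\|^2Z\phi_i$, keeping the same coordinates $(x,y)$ for $\gamma$. The function in Lemma 1 is

$$
\begin{aligned}
G(y)&=2\sum_i\gamma_i\|c_i\|^2\|Z\phi_i\|^2\\
&=n(n-2)\operatorname{tr}\Sigma_{11}=n(n-2)\big(L-2+\|y\|_{\mathcal F}^2\big).
\end{aligned}
$$

By Step 3, as $\epsilon\to0$ all global minimizers have $y$ in a fixed ball $\mathcal Y$ about zero, and they have $x\to x^*$. Since $G$ is strongly convex, Lemma 1 shows that for small $\epsilon>0$ the cost has exactly one minimizer on $\mathcal X\times\mathcal Y$. It is nondegenerate and tends to $\gamma=\mathbf 1/K$. It is therefore positive, and it is the unique global minimizer.

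For $L=1$, take $\Phi=I$ and $T=\mathbf 1$ instead. Step 3 applies unchanged.

In all cases, compactness and nondegeneracy preserve the conclusion under small changes in $\Phi$, $T$, and $\sigma^2$. Scaling $T$ and $\sigma$ together then gives any prescribed $\sigma^2>0$. ■

## IV. Number of M-SBL Local Minima

The guarantee of [15] for orthogonal sources requires at least as many responses as sources. The next result applies as soon as there is one more source than there are responses.

*Theorem 2:*

a) For all $\Phi$, $T$, and $\sigma^2\ge0$, the cost (2) has at most $e^N(4M)^K$ strict local minima.

b) Let $N\ge2L+2$ and $M\ge4NL$. Let $W_0\in\mathbb R^{M\times L}$ have $D$ nonzero rows, any $L$ of which are independent, where $L<D<(N+L)/2$. There is a nonempty open set of dictionaries of spark $N+1$ with the following properties. For $T=\Phi W_0$ and $\sigma^2=0$, the matrix $W_0$ is the unique sparsest solution, and (2) has at least

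$$\Big(\frac M{4NL}\Big)^E,\qquad E\triangleq L(N-2L-1)=K-\frac{3L(L+1)}2, \tag{10}$$

nondegenerate local minima. Each retains $L(N-2L+2)$ rows, none of which is active in $W_0$.

Part a) is proved in the Appendix, and part b) is proved below. The dictionary consists mostly of $N-2L$ clusters of nearly parallel columns. Each minimum selects $L$ columns from every cluster, and these selections are subject to only $L$ constraints in total.

### A. Construction

Put $q=N-2L\ge2$, $m=\lceil M/(2NL)\rceil$, and $\omega=1/L$. Label an orthonormal basis of $\mathbb R^N$ as $u_h,z_h$ for $0\le h<L$ and $e_j$ for $1\le j\le q$, with $e_{q+1}=e_1$. Choose $T$ so that

$$S=tt^T+2\sum_{h=1}^{L-1}u_hu_h^T,\qquad t=\sqrt2\,u_0+\sum_{j=1}^qe_j .$$

This matrix has rank $L$. The vectors $\psi_h^\pm=(u_h\pm z_h)/\sqrt2$ and $e_j$ form an orthonormal basis in which every diagonal entry of $S$ equals one.

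Let $V_2$ be the span of $u_0,e_1,\dots,e_q$, and let $V_1=V_2^\perp$. Then $S=S_1\oplus S_2$ is block diagonal with respect to this splitting.

The sum of a $q$-tuple from $\{1,\dots,m\}$ takes at most $qm$ values. Some value $\nu$ is therefore attained by at least $m^{q-1}/q$ tuples. For a small $\delta>0$ and $1\le r\le m$, put $\zeta_r=\delta(r-\nu/q)$ and

$$
\begin{aligned}
v_{0r}&=\zeta_rz_0, & b_{0r}&=\omega\zeta_r^2,\\
v_{hr}&=u_h+\zeta_rz_h, & b_{hr}&=\omega\zeta_r^2-2\omega(q+1)\qquad(h\ge1).
\end{aligned}
$$

All the $v_{hr}$ lie in $V_1$. For now, the dictionary consists of the $2L$ columns $\psi_h^\pm$ and the $qLm$ columns

$$\phi_{jhr}=e_j+\alpha v_{hr}-\frac{\alpha^2}2\big[b_{hr}-v_{hr}^T(I-S)v_{hr}\big]e_{j+1}, \tag{11}$$

where $\alpha>0$ will be chosen after $\delta$. Since $(e_j-ce_{j+1})^T(I-S)(e_j-ce_{j+1})=2c$ for every $c$, we have

$$\phi_{jhr}^T(I-S)\phi_{jhr}=\alpha^2b_{hr}. \tag{12}$$

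### B. Reduced Cost Function

We parameterize $\gamma$ as follows.

- The columns $\psi_0^\pm$ have weights $x_0\pm\alpha\tau$.
- For $h\ge1$, the columns $\psi_h^\pm$ have weights $x_h^\pm$.
- The column $\phi_{jhr}$ has weight $x_jy_{jhr}$, where $y_{jhr}\ge0$ and $\sum_{h,r}y_{jhr}=1$ for each $j$.

For $\alpha>0$ and $x$ near $\mathbf 1$, this is a smooth change of coordinates. At $\alpha=0$, the cost is a sum of terms $\log x+1/x$, one for each entry of $x$, with the term for $x_0$ counted twice. It does not depend on $(\tau,y)$, and it has a nondegenerate minimum at $x^*=\mathbf 1$.

Changing the sign of $\alpha$ conjugates $\Sigma$ by the reflection $(-I)\oplus I$, which fixes $S$. The cost is therefore even in $\alpha$, and so it is analytic in $\epsilon=\alpha^2$. Lemma 1 applies, with $(\tau,y)$ as the second variable.

To compute $G$, set $x=\mathbf 1$ and write $\Sigma=I+\Delta$. Then

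$$\mathcal L=N+\operatorname{tr}[(I-S)\Delta]+\operatorname{tr}[(S-\tfrac12I)\Delta^2]+O(\|\Delta\|^3).$$

By (12), the linear term equals $\alpha^2\sum b_{hr}y_{jhr}$. Also,

$$\Delta=\alpha(C+C^T)+O(\alpha^2),\qquad C=\tau z_0u_0^T+\sum_{j,h,r}y_{jhr}v_{hr}e_j^T.$$

The columns of $C$ lie in $V_1$ and its rows lie in $V_2$. It follows that

$$G=\sum_{j,h,r}b_{hr}y_{jhr}+2\sum_{h\ge1}\|C^Tu_h\|^2+\|Ct\|^2-\|C\|_{\mathcal F}^2 .$$

Define

$$P_{jh}=\sum_ry_{jhr},\qquad Q_{jh}=\sum_r\zeta_ry_{jhr},\qquad P_h=\sum_jP_{jh},\qquad Q_h=\sum_jQ_{jh}.$$

The rows of $C$ contribute separately to the quadratic part of $G$. For $h\ge1$, row $u_h$ contributes $P_h^2+\sum_jP_{jh}^2$, and row $z_h$ contributes $Q_h^2-\sum_jQ_{jh}^2$. Row $z_0$ contributes $(\sqrt2\tau+Q_0)^2-\tau^2-\sum_jQ_{j0}^2$. Completing squares gives $G=G_1+G_2$ up to a constant, where

$$G_1=(\tau+\sqrt2Q_0)^2+\sum_{h\ge1}\Big[(P_h-q\omega)^2+\sum_j(P_{jh}-\omega)^2\Big], \tag{13}$$

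$$G_2=\sum_{j,h}\Big[\omega\sum_r\zeta_r^2y_{jhr}-Q_{jh}^2\Big]-Q_0^2+\sum_{h\ge1}Q_h^2. \tag{14}$$

Note that $G_2$ is $\delta^2$ times a quadratic polynomial that does not depend on $\delta$.

### C. Counting the Minima

Call an array $(r_{jh})$ with entries in $\{1,\dots,m\}$ *balanced* if $\sum_jr_{jh}=\nu$ for every $h$. Equivalently, $\sum_j\zeta_{r_{jh}}=0$ for every $h$. Since $q\le2^{q-1}$, the number of balanced arrays is at least

$$\Big(\frac{m^{q-1}}q\Big)^L\ge\Big(\frac m2\Big)^{L(q-1)}\ge\Big(\frac M{4NL}\Big)^E. \tag{15}$$

Fix a balanced array, and consider the face on which $y_{jhr}=0$ unless $r=r_{jh}$. On this face, $\tau+\sqrt2Q_0$ and the $P_{jh}$ with $h\ge1$ are free coordinates. In these coordinates $G_1$ is a strongly convex quadratic that does not depend on $\delta$. Its minimizer has $P_{jh}=\omega$ for $h\ge1$, and hence also $P_{j0}=1-(L-1)\omega=\omega$.

For small $\delta$, the function $G$ therefore has a minimum in the relative interior of the face, with positive definite Hessian, at which

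$$\tau+\sqrt2Q_0=0,\qquad P_{jh}=\omega+O(\delta^2).$$

It follows that $Q_{jh}=\omega\zeta_{r_{jh}}+O(\delta^3)$. Because the array is balanced, $Q_h=O(\delta^3)$.

It remains to check the directions that leave the face. Transfer weight from $(j,h,s)$, where $s=r_{jh}$, to $(j,h,r)$ with $r\ne s$. This leaves $G_1$ unchanged to first order. By (14), the rate of change of $G_2$ is

$$\omega(\zeta_r^2-\zeta_s^2)-2(\zeta_r-\zeta_s)(Q_{jh}\pm Q_h)=\omega\delta^2(r-s)^2+O(\delta^4), \tag{16}$$

where the sign is positive for $h=0$ and negative otherwise. This rate is positive for small $\delta$.

There are finitely many arrays, so one choice of $\delta$ makes every balanced array a nondegenerate minimum of $G$. By Lemma 1, for all small $\alpha>0$, each gives a nondegenerate minimum of (2). These minima have distinct supports of size $2L+qL=L(N-2L+2)$. At each of them, $\Sigma\to I$ as $\alpha\to0$.

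### D. Inserting the Sparse Solution

Let $V$ be the $D\times L$ matrix of nonzero rows of $W_0$. Each row of $V$ is a combination of the others, so there is a vector $\eta$ with no zero entry such that $\eta^TV=0$. Append to the dictionary the $D$ columns of

$$\Phi_0=TV^\dagger+\beta z_0\eta^T,$$

placing them at the active indices of $W_0$. Then $\Phi_0V=T$.

Since $Sz_0=0$, every column $\phi$ of $\Phi_0$ satisfies $\phi^T(I-S)\phi>0$ once $\beta$ is large. Fix such a $\beta$. For small $\alpha$, the derivatives (3) of the new columns are positive at all the minima above, so those minima remain nondegenerate.

The number of columns used is

$$2L+qLm+D\le NLm+N\le M/2+NL+N\le M.$$

Fill any remaining positions with copies of $z_0$, whose derivatives are positive for the same reason.

Finally, perturb $\Phi$ slightly and redefine $T=\Phi W_0$. The minima persist throughout a neighborhood, in which the dictionaries of spark $N+1$ are open and dense. A solution is the unique sparsest one whenever $2d(W_0)<\operatorname{spark}(\Phi)+\operatorname{rank}(T)-1$ [4]. Here that condition reads $2D<N+L$, which we assumed. This proves Theorem 2b). ■

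The minima also persist under sufficiently small $\mathcal E$ and $\sigma^2$. The sources need not have large pairwise correlations. For example, the rows of $V$ may be the vertices of a regular simplex, so that $D=L+1$ and all pairwise correlations equal $-1/L$.

The two exponents in Theorem 2 differ by an amount that does not depend on $N$. In particular, $E/K\to1$ whenever $L/N\to0$.

## V. Relating M-SBL to M-Jeffreys and M-FOCUSS

The constraint $T=\Phi W$ consists of $NL$ equations, so one might expect every multiple response method to have minima with about $NL$ rows. This is false for the nonconvex MAP methods.

*Theorem 3:* Let $0\le p<1$, $\lambda\ge0$, and $K_p\triangleq\lfloor N(2-p)/(1-p)\rfloor$. The following hold for all $\Phi$ and $T$.

a) Every local minimum of (4) has $d(W)\le K_p$, for any $L$.

b) If $p$ is rational with denominator $s$ (where $s=1$ for $p=0$), the local minima lie in at most $12sNe^N(24sM)^{K_p}$ connected sets of stationary points, each with constant support and cost. In particular, this number bounds the number of strict local minima.

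c) If $p=0$ and $L=2$, the active columns at every local minimum are linearly independent.

*Proof:* Part b) is proved in the Appendix. For a), let $J$ be the row support of a local minimum, and put $d=|J|$. Write $w_{j\cdot}=\rho_jg_j$ with $\rho_j>0$ and $g_j$ a unit row vector.

Fix $i\in J$ and $\eta\in\ker\Phi_J$. Moving $W$ in the direction $\eta g_i$ leaves $\Phi W$ unchanged, so the second derivative of the penalty in this direction is nonnegative. With $\xi_j=\rho_j^{p/2-1}\eta_j$, this gives

$$0\le\sum_{j\in J}\xi_j^2\big[1-(2-p)\langle g_i,g_j\rangle^2\big]\le\|\xi\|^2-(2-p)\xi_i^2. \tag{17}$$

The vectors $\xi$ obtained in this way form a subspace of dimension at least $d-N$. Let $H$ be the orthogonal projector onto it. Substituting $\xi=He_i$ into (17) gives $H_{ii}\le1/(2-p)$. Summing over $i$ yields $d-N\le d/(2-p)$, which is a).

For c), identify each row with a complex number $w_j$. If $0\ne\eta\in\ker\Phi_J$, then $\prod_{j\in J}(w_j+z\eta_j)$ is a nonconstant polynomial in $z\in\mathbb C$ that does not vanish at $z=0$. Along this family, $\Phi W$ is constant and the penalty is the logarithm of the modulus of the polynomial. By the minimum modulus principle, $z=0$ is not a local minimum. ■

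Table I collects the bounds.

**TABLE I.** Worst-case behavior of strict local minima, for fixed $N$ and $L\le N$ as $M$ grows.

| Method | Largest number of rows | Largest number of minima |
|---|---|---|
| M-SBL | exactly $K$ | $O(M^K)$, and $\Omega(M^{K-3L(L+1)/2})$ if $N\ge2L+2$ |
| M-Jeffreys, $L=2$, $\lambda=0$ | at most $N$ | $O(M^N)$ |
| M-Jeffreys, any $L$ | at most $2N$ | $O(M^{2N})$ |
| M-FOCUSS, rational $p<1$ | at most $K_p$ | $O(M^{K_p})$ |

*Corollary 1:* Consider noiseless problems with $\operatorname{rank}(\Phi)=N$. If $L=1$, M-SBL never has more strict local minima than M-Jeffreys. For every $L\ge2$, there are problems on which it has more by an arbitrarily large factor. The latter statement also holds for M-FOCUSS when $p<1$ is rational and $L>(2-p)/(1-p)$.

*Proof:* The case $L=1$ is known [13], [14]. A strict minimum of (2) is then supported on a basis, with $\gamma$ equal to the squared entries of the corresponding basic solution. That solution is the only feasible point with its support, so it is a strict minimum of (4).

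For $L=2$, Theorem 3c) allows M-Jeffreys at most $\binom MN$ local minima, while $E=2N-10>N$ for $N\ge11$. If $L>(2-p)/(1-p)$, which for $p=0$ means $L\ge3$, then $E>K_p$ for large $N$. In each case, fix such an $N$ and let $M\to\infty$ in Theorems 2b) and 3. ■

The reversal can occur at realistic dimensions. The imaging dictionary described in [15] has $N=275$ and $M=120\,000$. At that size, with $L=30$, the first count in (15) exceeds $10^{5700}$. Theorem 3b) limits M-Jeffreys to fewer than $10^{3700}$ strict local minima on any problem of that size.

## VI. Conclusion

The single response sparsity theorem for SBL extends to $L\le N$ real responses with $N$ replaced by $NL-L(L-1)/2$. No smaller number is valid, even for the global minimum. When $L$ is small relative to $N$, nearly the same number is the exponent of $M$ in the worst-case count of strict local minima. M-Jeffreys and M-FOCUSS with rational $p<1$ obey bounds that do not involve $L$. For $L\ge2$, a proof that M-SBL has fewer minima than M-Jeffreys must therefore use assumptions beyond full spark and uniqueness of the sparsest solution.

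These are worst-case results, and they do not conflict with the experiments of [15]. The dictionaries in Theorem 2 contain tight clusters, and we have not shown that the default initialization reaches any of their spurious minima. The exact exponent between $E$ and $K$ remains open.

## Appendix: Counting Stationary Points

We use two facts from real algebraic geometry. First, the common real zeros of polynomials of degree at most $k$ in $d$ variables form at most $k(2k-1)^{d-1}$ connected components [8]. Second, any two points of a component are joined within it by a piecewise smooth arc [3]. A smooth cost is constant along any such arc of stationary points.

*Proof of Theorem 2a):* Fix a support $J$ of size $d$. By (3), the equations $|\Sigma|^2\partial_i\mathcal L=0$, $i\in J$, are polynomial in $\gamma_J$ with degree at most $2N$. A strict local minimum with support $J$ is a component of their zero set by itself, since otherwise an arc of constant cost would leave it. There are therefore at most $(4N)^d$ such minima. By Theorem 1a), the total is at most

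$$\sum_{d\le K}\binom Md(4N)^d\le(4M)^K\sum_{d\ge0}\frac{N^d}{d!}=e^N(4M)^K.\qquad■$$

*Proof of Theorem 3b):* Fix a support $J$ of size $d\le K_p$. Put $\gamma_i=\|w_{i\cdot}\|^{2-p}$ and $\Omega=\lambda I+\Phi_J\Gamma\Phi_J^T$. Stationarity of (4) on this support is equivalent to

$$W_J=\Gamma\Phi_J^T\Omega^{-1}T. \tag{18}$$

When $\lambda=0$, we work within the span of $\Phi_J$, which must contain the columns of $T$.

Write $p=r/s$ and $\|w_{i\cdot}\|=x_i^{2s}$, so that $\gamma_i=x_i^{4s-2r}$. Through (18), the stationary points with support $J$ are the continuous image of the real solutions of

$$x_i^{4s}|\Omega|^2=\gamma_i^2\|\phi_i^T\operatorname{adj}(\Omega)T\|^2\quad(i\in J),\qquad x_0\prod_{i\in J}x_i=1.$$

Since $d\le K_p\le2sN$, all these equations have degree at most $12sN$. Their solution set therefore has at most $12sN(24sN)^d$ components, and the cost is constant on each. Summing over supports as above gives the stated bound. ■

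## References

[1] O. Balkan, K. Kreutz-Delgado, and S. Makeig, "Localization of more sources than sensors via jointly-sparse Bayesian learning," *IEEE Signal Process. Lett.*, vol. 21, no. 2, 2014.

[2] G. Blekherman, G. G. Smith, and M. Velasco, "Sums of squares and varieties of minimal degree," *J. Amer. Math. Soc.*, vol. 29, 2016.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

[5] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[6] Y. He and G. Joseph, "Bayesian algorithms for Kronecker-structured sparse vector recovery with application to IRS-MIMO channel estimation," arXiv:2307.14719.

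[7] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[8] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[9] R. R. Pote and B. D. Rao, "Maximum likelihood-based gridless DoA estimation using structured covariance matrix recovery and SBL with grid refinement," arXiv:2210.03266.

[10] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Process.*, vol. 47, no. 1, 1999.

[11] P. Stoica and R. Moses, *Introduction to Spectral Analysis*. Upper Saddle River, NJ: Prentice-Hall, 1997.

[12] D. P. Wipf, R. R. Ramírez, J. A. Palmer, S. Makeig, and B. D. Rao, "Analysis of empirical Bayesian methods for neuroelectromagnetic source localization," in *Advances in Neural Information Processing Systems*, vol. 19, 2007.

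[13] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

[14] D. P. Wipf and B. D. Rao, "$\ell_0$-norm minimization for basis selection," in *Advances in Neural Information Processing Systems*, vol. 17, 2005.

[15] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, 2007.

[16] J. C. Ye, J. M. Kim, and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679.

[17] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 5, 2011.
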